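\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{Pareto-Improving Data-Deletion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Competitors that personalize prices can share consumer data in a way that raises their profits and harms no consumer. We ask what they can achieve by committing to delete data instead. In a covered, symmetric Hotelling market with a log-concave consumer density, and starting from a symmetric equilibrium, selective deletion eliminates the entire deadweight loss, harms no consumer, and can divide the gain between firms and consumers in any proportion. The firms can gain at least twice as much as under any Pareto-improving sharing of records. In a covered, symmetric market with any number of firms and i.i.d.\ log-concave values, the firms can still capture the entire deadweight loss without harming any consumer, provided that some records are handed to a rival before they are deleted.
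\end{abstract}

\section{Introduction}

Data policy pulls in two directions. Firms are encouraged to share data, because better information is expected to make markets more efficient. They are also required to minimize and erase personal data, because consumers value privacy. Erasure thus appears to come at the expense of the gains from sharing.

\citet{GT22} make these gains precise. They study two Hotelling competitors, each of which holds records of the locations of some consumers and offers those consumers personalized prices. A firm that is alone in holding a record can use a discount to poach a consumer who is closer to its rival, which is inefficient. If the firms exchange suitably chosen records, then both profits rise and no consumer is harmed. Gradwohl and Tennenholtz identify the exchanges of this kind that are best for firms and best for consumers, and caution that privacy regulation may stand in their way.

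The inefficiency in their model arises because one firm knows what the other does not. Such a gap can be closed from either side. In this paper we ask whether a Pareto improvement can be obtained by \emph{deleting} records, and how it compares with the improvements obtained by sharing them.

The difficulty is that deletion tends to raise prices. A consumer whose record is shared receives personalized offers and drops out of the competition in uniform prices. A poached consumer whose record is deleted becomes a uniform-price customer of the closer firm, and tempts that firm to charge all such customers more. Indeed, in the uniform benchmark of \citet{GT22}, deleting every record raises the uniform price by half.

We show that there is a simple way around this. Each firm deletes the records of the consumers it poaches, and keeps the records of those so loyal to its rival that it cannot poach them. Throughout, we assume that the market is covered and that firms can commit to the mechanism. Our results are as follows.

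\begin{enumerate}
\item Consider a symmetric Hotelling market with a log-concave consumer density and a symmetric equilibrium. After the deletion, the original uniform prices are still an equilibrium, every consumer is exactly as well off as before, and the firms gain the entire deadweight loss. No arrangement of any kind can give them more without harming a consumer, and sharing records gives them at most half as much. Further deletions pass any desired part of the gain to consumers. Every Pareto-improving sharing mechanism is therefore matched by deletion, in both joint profit and total consumer welfare. Unless the density is flat on the poached consumers, it is strictly beaten in both.

\item Consider any number of firms, i.i.d.\ log-concave values, databases that overlap symmetrically and independently of values, and a symmetric equilibrium. The firms can again gain the entire deadweight loss while every consumer's utility is unchanged. A lone poacher deletes its record. If there are several poachers, the leading one passes its record to the consumer's favorite firm and then deletes it. Sharing alone cannot achieve this gain.
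\end{enumerate}

Some restriction on the distribution is needed: when consumers are polarized, deletion cannot deliver the entire deadweight loss to the firms without harming a consumer. A smaller Pareto improvement, however, needs neither symmetry nor log-concavity. With two firms it exists whenever the densities of exclusive records are bounded away from zero and the uniform prices are at most the transportation cost.

\paragraph{Organization of the paper}
After discussing earlier work, we set up the model in Section~\ref{sec:model}. Section~\ref{sec:uniform} treats the uniform benchmark, where we also show that the equilibrium after deletion is unique. Section~\ref{sec:logconcave} covers log-concave distributions and contains the comparison with sharing. Section~\ref{sec:many} covers many firms, and Appendix~\ref{sec:asym} covers asymmetric markets.

\paragraph{Related literature}
Our two-firm model and our notion of a Pareto improvement are those of \citet{GT22}. In later work, \citet{GT23} find the Pareto-improving sale of records from an informed firm to an uninformed one that maximizes joint profit, for general distributions. \citet{CCW24} show that a data-rich firm can gain by giving records away, although consumer surplus falls. In the mechanisms of all three papers, the firm that supplies a record also keeps it.

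The idea that competitors can profit from knowing less goes back at least to \citet{TV88}. It appears in work on how many consumers a firm chooses to address \citep{CI02}, and on what a data broker chooses to sell \citep{MSV19,BDW21}. There, ignorance is valuable because it softens competition. In our mechanisms the uniform prices stay fixed and no consumer loses, so the firms' gain comes entirely from better matching. \citet{CCM20} analyze personalized pricing for various configurations of target segments. \citet{RZ24} study it in a general oligopoly, and show that consumers can be worse off when only some firms have data than when all or none do. The mismatch caused by asymmetric data is known from their work and from \citet{GT22}. Our contribution is to remove it by deletion while preserving equilibrium prices.

The role of the records that our firms keep is related to an idea of \citet{ALV23}, whose consumers disclose their locations to a distant firm in order to put pressure on the nearby one. Finally, \citet{BBM15} and \citet{EGKL21} characterize the outcomes that a designer can induce by giving sellers arbitrary signals about consumers. Our instruments are much more limited. A firm either holds a record or does not, and nothing can be learned about consumers whom no firm knows.

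\section{Model and Preliminaries}\label{sec:model}

Firms $A$ and $B$ have zero costs and are located at the points $0$ and $1$. A consumer at $\theta\in[0,1]$ values their goods at $v_A=v-t\theta$ and $v_B=v-t(1-\theta)$, and her utility is value minus price. We describe her by
\[
w=v_A-v_B=t(1-2\theta)\in[-t,t].
\]
The market is covered, meaning that every consumer buys one unit from one of the firms.\footnote{The equilibrium uniform prices that we construct in this model are at most $t$. If $v>2t$, every consumer therefore obtains positive utility.}

A firm that holds a consumer's \emph{record} knows her location, and also knows whether its rival holds her record. The unit mass of consumers is divided into segments $S_A$, $S_B$, $S_{AB}$, and $S_\emptyset$, whose records are initially held by $A$ only, by $B$ only, by both firms, and by neither. Their masses are $q_A$, $q_B$, $q_{AB}$, and $q_\emptyset$, and $w$ has a density on each. A market is \emph{symmetric} if $q_A=q_B>0$ and $w$ has the same even density on every segment.

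A \emph{sharing mechanism} specifies records that each firm copies to its rival. A \emph{deletion mechanism} specifies records that each firm erases. Either kind may apply to a fraction of the consumers at a location. A firm cannot distinguish among the consumers whose records it does not hold, including those whose records it has erased. Events unfold as follows:
\begin{enumerate}
\item A publicly known mechanism is carried out.
\item The firms simultaneously post uniform prices $p_A,p_B\geq0$.
\item A consumer arrives. The firms holding her record simultaneously offer her nonnegative personalized prices, which replace their uniform prices.
\item The consumer buys.
\end{enumerate}

We consider pure subgame perfect equilibria. The last two stages have the usual Bertrand outcome. Define firm $i$'s \emph{bid} for a consumer to be $v_i$ if it holds her record, and $v_i-p_i$ otherwise. The highest bidder makes the sale. If it holds her record, it charges the price that leaves her a utility equal to the second-highest bid. Otherwise it charges its uniform price. Ties have probability zero, and we ignore null sets of consumers throughout. The outcome is thus:
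\begin{center}
\begin{tabular}{lcccc}
\hline
Record held by & Buys from $A$ if & Price at $A$ & Price at $B$ & Utility\\
\hline
neither firm & $w>p_A-p_B$ & $p_A$ & $p_B$ & $\max_i\,(v_i-p_i)$\\
$B$ only & $w>p_A$ & $p_A$ & $p_A-w$ & $v_A-p_A$\\
$A$ only & $w>-p_B$ & $p_B+w$ & $p_B$ & $v_B-p_B$\\
both firms & $w>0$ & $w$ & $-w$ & $\min_i v_i$\\
\hline
\end{tabular}
\end{center}
A firm's revenue from personalized sales does not depend on its own uniform price. Hence, uniform prices form an equilibrium if and only if each maximizes its firm's revenue from the consumers whose records that firm does not hold. The word \emph{demand} will always refer to these consumers.

Fix an equilibrium of the market with no mechanism, and call it the \emph{baseline}. A mechanism, together with an equilibrium that follows it, is \emph{harmless} if no consumer's realized utility is below her baseline utility. It is \emph{Pareto-improving} if, in addition, no firm's profit falls, and either some firm's profit or total consumer welfare rises. No payments between firms are used.

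An outcome is \emph{efficient} if every consumer buys the good she values most. Let $L$ be the baseline deadweight loss, that is, efficient total surplus minus baseline total surplus. Under any arrangement, the changes in joint profit and in total consumer welfare satisfy
\begin{equation}\label{eq:ceiling}
\Delta\pi+\Delta CW\leq L,
\end{equation}
with equality exactly when the outcome is efficient. In particular, a harmless arrangement has $\Delta\pi\leq L$. It attains this bound exactly when it is efficient and leaves every consumer's utility unchanged.

We use two standard facts. First, the distribution function and the tail function of a log-concave density are log-concave \citep{BB05}. Second, two bounded nondecreasing functions of finitely many independent real random variables have nonnegative covariance \citep[Harris's inequality; see][]{EPW67}.

\section{Warm Up: Uniform Consumers}\label{sec:uniform}

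Suppose that each segment has mass $1/4$ and that consumers are uniformly distributed on each. \citet{GT22} show that the baseline uniform price is $p=2t/3$, that each firm earns $25t/72$, and that consumer welfare is $v-t$. Firm $B$ poaches the $S_B$ consumers with $w\in(0,p)$, and firm $A$ poaches the $S_A$ consumers with $w\in(-p,0)$. Each poached consumer accounts for a loss of $|w|$, and so $L=t/18$.

\begin{proposition}\label{prop:uniform}
Let $\lambda\in[0,1]$. Suppose that $B$ deletes all its $S_B$ records with $w\in(0,p)$ and a fraction $\lambda$ of those with $w\in(-p,0)$, and that $A$ acts symmetrically. Then the unique equilibrium uniform prices are $p_A=p_B=2t/3$. The outcome is efficient and harmless, each firm gains $(1-\lambda)t/36$, and consumer welfare rises by $\lambda t/18$.
\end{proposition}

To see the idea, take $\lambda=0$. A poached $S_B$ consumer used to pay $p-w$ to $B$, and now pays $p$ to $A$. She is indifferent, and the firms gain $w$. Firm $A$ has more uniform-price customers than before. However, a price increase of $y$ loses a fraction $y/p$ of the new customers, which more than offsets the higher margin on the rest of them.

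\begin{proof}
Normalize $t=1$ and multiply all masses by $8$, so that each segment has density $1$ on $[-1,1]$. Let $k=1+\lambda$. After deletion, the consumers known to neither firm have density $h(w)=1+k\one\{|w|<p\}$ on $[-1,1]$. At uniform prices $(z_A,z_B)$, firm $A$'s demand is
\[
D_A=H(z_A-z_B)+\bigl(1-\max\{z_A,p\}\bigr)^+,\qquad\text{where } H(x)=\int_x^\infty h(w)\,dw.
\]
Firm $B$'s demand $D_B$ is symmetric. At $(p,p)$ both equal $p(2+k)$.

Let $z_B=p$. At price $p-y$, firm $A$'s demand is $p(2+k)+(1+k)y\leq(2+k)(p+y)$. At price $p+y$ with $0\leq y\leq1/3$, it is $(2+k)(p-y)$. In both cases revenue is at most $(2+k)(p^2-y^2)$. For $y\geq 1/3$ revenue is $(p+y)H(y)$, which is nonincreasing because $H(y)\leq h(y)$ and $p+y\geq1$. Thus, $(p,p)$ is an equilibrium.

Now take any equilibrium, and assume without loss of generality that $\delta=z_A-z_B\geq0$. Each firm can secure positive revenue by charging $p$, so prices and demands are positive and $\delta<1$. Let $h_-$ be the left limit of $h$ at $\delta$. If $z_A>1$, then $D_A=H(\delta)<z_Ah_-$, and a small price cut is profitable. Hence $z_A\leq1$. Since $A$ does not gain from a small cut and $B$ does not gain from a small increase,
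\[
D_A\geq z_A\bigl(h_-+\one\{z_A>p\}\bigr)
\qquad\text{and}\qquad
D_B\leq z_B\bigl(h_-+\one\{z_B\geq p\}\bigr).
\]
If $\delta>0$, these imply $D_A>D_B$, which is impossible because $A$ charges more. So $\delta=0$ and $h_-=1+k$. A common price above $p$ gives demand below $p(2+k)$, violating the first inequality. A common price below $p$ gives demand $p(2+k)$, violating the second.

At $(p,p)$ every consumer buys from the closer firm. Formerly poached consumers are indifferent. Each of the other consumers whose records are deleted pays $p$ instead of $p+|w|$, for a total gain of $\lambda L$. Nobody else is affected. The profits follow from (\ref{eq:ceiling}) and symmetry.
\end{proof}

The following table compares deletion with the two optimal mechanisms of \citet{GT22}. Entries are in units of $t/72$.
\begin{center}
\begin{tabular}{lccc}
\hline
Mechanism & Gain of each firm & Gain of consumers & Remaining loss\\
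\hline
Firm-optimal sharing & $1$ & $1$ & $1$\\
Consumer-optimal sharing & $0$ & $4$ & $0$\\
Deletion & $2(1-\lambda)$ & $4\lambda$ & $0$\\
\hline
\end{tabular}
\end{center}

Observe that $B$ keeps its $S_B$ records with $w>p$, although it never sells to these consumers. These records matter. If, at $\lambda=0$, both firms also deleted their exclusive records of the rival's loyal customers, then the competition in uniform prices would be a standard Hotelling game, and the price would rise to $t$.

\section{Log-Concave Consumer Distributions}\label{sec:logconcave}

Consider now a symmetric market with $q_A=q_B=q>0$ and arbitrary $q_\emptyset$ and $q_{AB}$. Let the density $f$ of $w$ be continuous on $[-t,t]$, positive on $(-t,t)$, and log-concave, and set $f=0$ outside $[-t,t]$. Since $f$ is even, it is nonincreasing on $[0,t]$. Write
\[
F(x)=\int_0^xf(w)\,dw\qquad\text{and}\qquad T(x)=\int_x^\infty f(w)\,dw.
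\]
We take as given a baseline in which both firms post the same price $p$.\footnote{Such a baseline exists, for example, whenever $f$ is uniform or $q_\emptyset=0$. \citet{GT22} likewise assume an equilibrium when they treat non-uniform distributions.}

\subsection{The Baseline}

In the baseline, $z=p$ maximizes
\[
R(z)=z\bigl[q_\emptyset T(z-p)+qT(z)\bigr].
\]
We first check that $p$ is at most $1/(2f(0))$, the price in a market with no data.

\begin{lemma}\label{lem:price}
The baseline price satisfies $0<p<t$ and $pf(0)\leq1/2$.
\end{lemma}

\begin{proof}
Since $R>0$ on $(0,t)$, we have $p>0$ and $R(p)>0$. The left derivative of $R$ at $p$ is nonnegative, so
\begin{equation}\label{eq:foc}
q_\emptyset/2+qT(p)\geq p\bigl[q_\emptyset f(0)+qf(p)\bigr].
\end{equation}
Suppose that $p\geq t$. Then $T(p)=0$, and so $q_\emptyset>0$. Since $f(0)\geq1/(2t)$, inequality (\ref{eq:foc}) forces $p=t$, $f(0)=1/(2t)$, and $f(t)=0$. This is impossible, because $f(0)=1/(2t)$ only if $f$ is constant. Hence $p<t$.

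As $T$ is log-concave, $T(p)/f(p)\leq T(0)/f(0)=1/(2f(0))$. The left-hand side of (\ref{eq:foc}) is therefore at most $[q_\emptyset f(0)+qf(p)]/(2f(0))$, which gives the last claim.
\end{proof}

The poached consumers are as in Section~\ref{sec:uniform}, and so $L=2q\int_0^pwf(w)\,dw>0$.

\subsection{Optimal Deletion Mechanisms}

By Lemma~\ref{lem:price} we have $F(p)\leq pf(0)\leq F(t)$, so there is an $r\in[p,t]$ with
\[
F(r)=pf(0).
\]
Given the share $\gamma\in[0,1]$ of the gain that is to go to consumers, let
\[
\lambda=\gamma\,\frac{\int_0^pwf(w)\,dw}{\int_0^rwf(w)\,dw}\in[0,1].
\]

\begin{proposition}\label{prop:main}
Suppose that $B$ deletes all its $S_B$ records with $w\in(0,p)$ and a fraction $\lambda$ of those with $w\in(-r,0)$, and that $A$ acts symmetrically. Then $(p,p)$ is still an equilibrium. The outcome is efficient and Pareto-improving, each firm gains $(1-\gamma)L/2$, and consumer welfare rises by $\gamma L$.
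\end{proposition}

The first group of deletions restores efficiency. The second transfers surplus to consumers who used to pay more than the uniform price. The cutoff $r$ is chosen so that a Hotelling market consisting of the second group alone would have equilibrium price $p$.

\begin{proof}
Let $B$ post $p$, and suppose first that $A$ posts $p+y$ with $y\geq0$. Its uniform-price revenue is
\begin{equation}\label{eq:up}
R(p+y)+q(p+y)\bigl(F(p)-F(y)\bigr)^++\lambda q(p+y)\bigl(F(r)-F(y)\bigr)^+.
\end{equation}
The second term comes from the deleted $S_B$ records with $w>0$, and the third from the deleted $S_A$ records with $w>0$. We claim that each term is maximized at $y=0$. For the first, this is the baseline equilibrium condition. For the second, concavity of $F$ on $[0,\infty)$ gives $(F(p)-F(y))^+\leq(1-y/p)^+F(p)$, and $(p+y)(1-y/p)^+\leq p$. For the third, $\varphi(y)=(F(r)-F(y))^+$ is proportional to the tail function of a truncation of $f$, and is therefore log-concave. Since $\varphi'(0)/\varphi(0)=-1/p$,
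\[
\varphi(y)\leq\varphi(0)e^{-y/p}\leq\varphi(0)\frac{p}{p+y}.
\]

Suppose next that $A$ posts $p-y$ with $0<y\leq p$. Its demand at price $p$ is
\[
Q=(q_\emptyset+q)/2+\lambda qF(r).
\]
This already includes every consumer with $w>0$ whose record $A$ does not hold. The cut attracts the consumers with $w\in(-y,0)$ whose records neither firm holds. These have mass
\[
(q_\emptyset+q+\lambda q)F(y)\leq(q_\emptyset+q+\lambda q)f(0)y\leq Qy/p,
\]
where the last step uses Lemma~\ref{lem:price} and the definition of $r$. Revenue is thus at most $(p-y)(1+y/p)Q\leq pQ$. The same arguments apply to $B$, so $(p,p)$ is an equilibrium.

At these prices nobody is poached, and the outcome is efficient. Formerly poached consumers are indifferent. Every other consumer whose record is deleted gains $|w|$, and the remaining consumers are unaffected. Hence
\[
\Delta CW=2\lambda q\int_0^rwf(w)\,dw=\gamma L.
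\]
The profits follow from (\ref{eq:ceiling}) and symmetry.
\end{proof}

These mechanisms delete only records that the rival does not hold. No information about any individual consumer needs to pass between the firms.

\subsection{Comparison with Data Sharing}

We now bound what sharing can achieve in the same market. The bounds hold for every equilibrium that follows the mechanism, including those in which uniform prices change.

\begin{proposition}\label{prop:sharing}
Every harmless sharing mechanism has $\Delta\pi\leq L/2$. If its outcome is efficient and $f$ is not constant on $[0,p]$, then $\Delta\pi<0$.
\end{proposition}

The reason is that a poacher who shares a record continues to bid for the consumer. The closer firm can then charge only $|w|$, whereas after deletion it charges $p$. The consumer-by-consumer comparison in the proof follows \citet{GT22}.

\begin{proof}
Let $(z_A,z_B)$ be the uniform prices after sharing. An $S_B$ consumer with $w\in(p,t)$ obtains $v_A-w$ if her record is shared, and $v_A-z_A$ otherwise. Her baseline utility is $v_A-p$. Such consumers have positive mass by Lemma~\ref{lem:price}, so their records are not shared and $z_A\leq p$. Symmetrically, $z_B\leq p$. Firm $A$'s uniform-price revenue is therefore at most
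\[
z_A\bigl[q_\emptyset T(z_A-z_B)+qT(z_A)\bigr]\leq R(z_A)\leq R(p),
\]
and likewise for $B$.

Personalized revenue on $S_{AB}$ is unchanged. On $S_B$, the baseline personalized revenue from a consumer is $(p-w)^+$. If her record is not shared, it becomes $(z_A-w)^+$, which is no larger. If her record is shared, then $w\leq p$ and it becomes $|w|$. This is an increase only when $w>p/2$, and the increase is then $2w-p$. Treating $S_A$ symmetrically,
\[
\Delta\pi\leq2q\int_{p/2}^p(2w-p)f(w)\,dw
=q\int_0^pxf\Bigl(\frac{x+p}{2}\Bigr)dx
\leq q\int_0^pxf(x)\,dx=\frac L2.
\]

If the outcome is efficient, then each $S_B$ consumer with $w\in(0,p)$ buys from $A$ although $B$ bids $v_B=v_A-w$. She therefore gains at least $p-w$. The same holds symmetrically on $S_A$, and no consumer loses, so
\[
\Delta CW\geq2q\int_0^p(p-w)f(w)\,dw.
\]
When $f$ is nonincreasing and not constant on $[0,p]$, this exceeds $L$. Then (\ref{eq:ceiling}) gives $\Delta\pi<0$.
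\end{proof}

\begin{corollary}\label{cor:dominance}
For every Pareto-improving sharing mechanism there is a Pareto-improving deletion mechanism with at least as much joint profit and at least as much total consumer welfare. If $f$ is not constant on $[0,p]$, both can be made strictly higher.
\end{corollary}

\begin{proof}
The gains $\Delta\pi$ and $\Delta CW$ from sharing are nonnegative. By (\ref{eq:ceiling}) there is a $\gamma\in[0,1]$ with $\Delta CW\leq\gamma L\leq L-\Delta\pi$, and we apply Proposition~\ref{prop:main}. If $f$ is not constant on $[0,p]$, then the sharing outcome is inefficient by Proposition~\ref{prop:sharing}, so both inequalities can be made strict.
\end{proof}

The comparison concerns totals. Neither mechanism harms anyone relative to the baseline, but they may benefit different consumers.

\subsection{Polarized Consumers}

Log-concavity cannot simply be dropped from Proposition~\ref{prop:main}. The next result applies, for instance, when $q_\emptyset=0$ and $f$ is strictly increasing in $|w|$.

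\begin{proposition}\label{prop:polarized}
Keep the assumptions of this section except for log-concavity. If $p<t$ and $F(p)>pf(0)$, then no harmless deletion mechanism has $\Delta\pi=L$.
\end{proposition}

\begin{proof}
Such a mechanism would be efficient and would leave every consumer's utility unchanged. An $S_B$ consumer with $w>0$ would buy from $A$ at its uniform price, so that price must be $p$. The same holds for $B$. Efficiency then requires the deletion of all $S_B$ records with $w\in(0,p)$.

No record of an $S_A$ or $S_{AB}$ consumer with $w>0$ can be deleted. In the first case her payment would change from $p+w$ to $p$, and in the second from $w$ to $p$ or $p+w$. Thus, $A$'s uniform-price customers are exactly the $S_\emptyset$ and $S_B$ consumers with $w>0$. Its uniform-price revenue at $p+y$, for $0\leq y<p$, is at least
\[
R(p+y)+q(p+y)\bigl(F(p)-F(y)\bigr),
\]
with equality at $y=0$. Since $R'(p)=0$, the derivative of this expression at $y=0$ is $q(F(p)-pf(0))>0$. So $A$ gains by raising its price, a contradiction.
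\end{proof}

\section{Many Firms}\label{sec:many}

We now turn to $n\geq2$ firms in the covered market of \citet{PS85}. A consumer's values $v_1,\dots,v_n$ are i.i.d., with log-concave density $g$ and distribution function $G$. Her record is held by a random set $K$ of firms, and a firm that holds it knows all her values and which other firms hold it. The set $K$ is independent of the values, sets of equal size are equally likely, and $\Pr[0<|K|<n]>0$. The distribution of $|K|$ is otherwise arbitrary. Timing, bids, and the remaining definitions are as in Section~\ref{sec:model}.

We take as given a baseline in which all firms post the same price $p$.\footnote{With standard Gumbel values (logit demand), such a baseline exists for every distribution of $|K|$. Against $k$ informed rivals, a firm posting $z$ sells with probability $\sigma_k=1/(1+m_ke^{z-p})$, where $m_k=n-1-k+ke^p\geq1$. For $p\leq2$, each $z\sigma_k$ is concave on $[0,2]$ and nonincreasing on $[2,\infty)$. Its derivative at $z=p$ is $\sigma_k(1-p(1-\sigma_k))$, which is positive for $p=1$ and nonpositive for $p=2$. Some $p\in[1,2]$ therefore satisfies the first-order condition, and it is an equilibrium.} A sufficiently small positive price always attracts positive demand, so both $p$ and the baseline demand are positive.

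Call the firm with the highest value the consumer's \emph{favorite}, and let $d_l=\max_iv_i-v_l$ be firm $l$'s \emph{gap}. If the favorite is not in $K$, call every $i\in K$ with $d_i<p$ a \emph{poacher}. A consumer buys inefficiently in the baseline exactly when she has a poacher. This has positive probability, so $L>0$.

A new issue arises when a consumer has several poachers. They compete for her, and she would be harmed if they all deleted her record. We therefore use the following mechanism:
\begin{itemize}
\item If a consumer has exactly one poacher, that firm deletes her record.
\item If she has several, the poacher with the highest value gives her record to her favorite and then deletes its own copy.
\end{itemize}
The number of firms holding a record never increases. If $|K|\in\{0,1,n\}$ always holds, the second case does not arise and the mechanism consists of deletion alone.

\begin{proposition}\label{prop:many}
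After this mechanism, it is still an equilibrium for every firm to post $p$. The outcome is efficient, every consumer obtains exactly her baseline utility, and each firm gains $L/n$. In contrast, no harmless sharing mechanism has $\Delta\pi=L$.
\end{proposition}

The proof is at the end of the section. A price increase is unprofitable for the same reason as before: the new customers are concentrated near the margin. For a price cut, we compare both the baseline and the new market with a market that has no data. In proportional terms, a cut attracts at least as many customers in the baseline as it does with no data, and at most as many after the mechanism.

Two lemmas give these comparisons. For $y>0$, let $N_y$ be the number of firms, including the favorite, whose gap is less than $y$. With no data, a cut of $y$ multiplies a firm's demand by $\E[N_y]$. The first lemma rests on a familiar increasing-differences property of log demand \citep[see][]{Q14}, which we prove in the form that we need.

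\begin{lemma}\label{lem:nodata}
For $0<y<p$ we have $(p-y)\E[N_y]\leq p$.
\end{lemma}

\begin{proof}
In the baseline, an uninformed firm that posts $p-y$ and faces $k$ informed rivals sells with probability
\[
D_k(y)=\int g(u-y)H_k(u)\,du,\qquad\text{where }H_k(u)=G(u)^{n-1-k}G(u-p)^k.
\]
In particular, $D_0(0)=1/n$ and $D_0(y)=\E[N_y]/n$. Expanding the product below shows that
\begin{multline*}
D_k(y)D_0(0)-D_k(0)D_0(y)\\
=\iint_{u>u'}\bigl[g(u-y)g(u')-g(u'-y)g(u)\bigr]\bigl[H_k(u)H_0(u')-H_k(u')H_0(u)\bigr]\,du\,du'.
\end{multline*}
Every log-concave function $\psi$ satisfies $\psi(u-a)\psi(u')\geq\psi(u'-a)\psi(u)$ for $u>u'$ and $a\geq0$. Applying this to $g$ and to $G$ shows that both brackets are nonnegative. Hence $D_k(y)\geq D_k(0)\E[N_y]$ for every $k$.

Averaging over $k$, a cut of $y$ multiplies baseline demand by at least $\E[N_y]$. The lemma follows because baseline demand is positive and the cut is not profitable.
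\end{proof}

\begin{lemma}\label{lem:harris}
Let $\mathcal{E}$ be the event that the favorite is not in $K$ and there is at most one poacher. Then $\E[N_y\one_{\mathcal E}]\leq\E[N_y]\Pr[\mathcal E]$ for every $y>0$.
\end{lemma}

\begin{proof}
Since $K$ is symmetric and independent of the values, the probability of $\mathcal E$ given the values is $W(N_p)$, where
\[
W(m)=\Pr\bigl[1\notin K\text{ and }|K\cap\{2,\dots,m\}|\leq1\bigr].
\]
The function $W$ is nonincreasing.

Let $V$ be the highest value. Given $V$, the other $n-1$ values are i.i.d.\ with distribution function $G(\cdot)/G(V)$. Take $U_2,\dots,U_n$ uniform on $[0,1]$, independent of each other and of $V$. The counts $N_x$ can then be represented, jointly for all $x>0$, as
\[
N_x=1+\sum_{l=2}^n\one\Bigl\{U_l>\frac{G(V-x)}{G(V)}\Bigr\}.
\]
By log-concavity of $G$, the ratio $G(V-x)/G(V)$ is nondecreasing in $V$. Thus, both $N_y$ and $-W(N_p)$ are nondecreasing functions of the independent variables $-V,U_2,\dots,U_n$. Harris's inequality gives $\E[N_yW(N_p)]\leq\E[N_y]\E[W(N_p)]$, which is the claim.
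\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:many}]
\emph{The outcome at price $p$.} Consider a consumer with favorite $j$. If she has no poacher, nothing changes and she buys from $j$. If she has one poacher, the second-highest baseline bid is $v_j-p$, and this is her baseline utility. After deletion she buys from $j$ at price $p$ and obtains the same utility. If she has several poachers, her baseline utility is the second-highest value among them. After the mechanism, $j$ bids $v_j$, and the leading poacher bids less than $v_j-p$. So $j$ wins, and the second-highest bid is unchanged.

The outcome is therefore efficient and all consumers are indifferent. By (\ref{eq:ceiling}) and symmetry, each firm gains $L/n$. Note that a sale is made at a uniform price exactly on the event $\mathcal E$, so each firm's demand is $\Pr[\mathcal E]/n$.

\medskip
\emph{Price cuts.} Suppose that firm $l$ posts $p-y$ with $0<y<p$. Outside $\mathcal E$, the favorite holds the record after the mechanism, so no positive uniform price can win. On $\mathcal E$, firm $l$ wins only if $d_l<y$. By symmetry, its demand is at most $\E[N_y\one_{\mathcal E}]/n$. By Lemmas~\ref{lem:nodata} and~\ref{lem:harris}, its uniform-price revenue is at most $p\Pr[\mathcal E]/n$, and so the cut is not profitable.

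\medskip
\emph{Price increases.} Suppose that firm $j$ posts $p+y$ with $y>0$. It can sell at this price only to consumers who were its uniform-price customers at $p$. Those with no poacher are exactly its baseline uniform-price customers, and they receive the same rival bids as in the baseline. Revenue from them therefore does not rise.

For those with one poacher, fix the initial set $K\not\ni j$ and the poacher $i\in K$. For $l\neq j$, let $c_l=p$ if $l\in K\setminus\{i\}$ and $c_l=0$ otherwise. For a value vector $\mathbf v$, define
\[
X(\mathbf v)=\min_{l\neq j}\,(v_j-v_l-c_l).
\]
The consumers in question are those with values in
\[
C=\{\mathbf v: X(\mathbf v)>0\text{ and }v_j-v_i<p\}.
\]
Such a consumer buys at $p+y$ exactly when $X>y$. Let $\tau(y)=\Pr[\mathbf v\in C,\ X>y]$. We claim that $\tau$ is convex on $[0,\infty)$.

Let $e_l$ be the $l$th unit vector. For $\delta>0$, consider the translation
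\[
\mathbf v\mapsto\mathbf v'=\mathbf v-\frac{\delta}{n}\sum_{l\neq j}(e_j-e_l).
\]
It lowers every difference $v_j-v_l$ by $\delta$. Hence, for $y\geq0$, it maps $C\cap\{y+\delta<X\leq y+2\delta\}$ into $C\cap\{y<X\leq y+\delta\}$. For $\mathbf v$ in the first set, let $\mathbf v^{(l)}$ be $\mathbf v$ with coordinates $j$ and $l$ swapped, and let $\alpha_l=\delta/(n(v_j-v_l))$, which lies in $(0,1/n)$. Then
\[
\mathbf v'=\Bigl(1-\sum_{l\neq j}\alpha_l\Bigr)\mathbf v+\sum_{l\neq j}\alpha_l\mathbf v^{(l)}.
\]
The joint density of the values is symmetric and log-concave, so it is at least as large at $\mathbf v'$ as at $\mathbf v$. Translations preserve volume, and therefore
\[
\tau(y+\delta)-\tau(y+2\delta)\leq\tau(y)-\tau(y+\delta).
\]
Since $\tau$ is continuous, it is convex.

We have $X<p$ on $C$, so $\tau(p)=0$ and $\tau(y)\leq(1-y/p)^+\tau(0)$. It follows that $(p+y)\tau(y)\leq p\tau(0)$. Summing over $i$ and averaging over $K$ shows that the increase is not profitable. Thus, $p$ is an equilibrium price.

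\medskip
\emph{Sharing.} A harmless mechanism with $\Delta\pi=L$ must be efficient and must leave all consumers indifferent. Under sharing, however, the leading poacher $i$ keeps its record and still bids $v_i$. If the consumer buys from her favorite, she obtains at least $v_i$. Her baseline utility was the second-highest bid, which is strictly less than $v_i$.
\end{proof}

\section{Conclusion}

In the symmetric, log-concave Hotelling markets that we study, the efficiency gain that motivates data sharing can be obtained in full by deleting data. A rule that forbids sharing need not reduce the attainable Pareto improvements, measured by joint profit and total consumer welfare, as long as firms can commit to deletion. With more firms, deletion suffices when each consumer is known to one firm, to all, or to none. For other symmetric overlaps it suffices once records can also be handed over.

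It matters a great deal which records are deleted. A natural reading of data minimization is that a firm should keep the records of its customers and discard the rest. Our firm-optimal Hotelling mechanism discards only records of the firm's own customers, and relies on records of consumers to whom the firm never sells. An agreement to delete the latter as well can raise prices and harm consumers.

Our analysis takes commitment to the mechanism as given, and we have proved uniqueness of the equilibrium after deletion only in the uniform benchmark. We also leave open the optimal deletion mechanism for polarized or asymmetric markets.

\appendix
\section{Robustness: Asymmetric Markets}\label{sec:asym}

We return to two firms, and allow arbitrary segment masses and a different density on each segment. Let $f_A$ and $f_B$ be the densities of $w$ on $S_A$ and $S_B$, scaled so that they integrate to $q_A$ and $q_B$. The first result needs no balance between the two databases.

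\begin{proposition}\label{prop:asym}
Suppose that $f_A,f_B\geq\varepsilon>0$ on $[-t,t]$, and that the baseline prices satisfy $p_A,p_B\leq t$. Then there is a deletion mechanism after which $(p_A,p_B)$ is still an equilibrium, every consumer obtains her baseline utility, and each firm gains $\varepsilon\min\{p_A,p_B\}^2/2>0$.
\end{proposition}

Each firm deletes a uniformly distributed group of poached consumers, and the two groups have the same mass. The proof allows unequal masses, which we use afterwards.

\begin{proof}
Both prices are positive, since each firm can obtain positive uniform-price revenue. Assume without loss of generality that $p_A\geq p_B$, and let $\delta=p_A-p_B$. Take numbers $\beta,\rho>0$ with $\beta\leq f_B$ and $\rho\leq f_A$ everywhere, and with
\begin{equation}\label{eq:balance}
\beta\leq\rho\leq\beta(1+p_B/p_A).
\end{equation}
Firm $B$ deletes a fraction $\beta/f_B(w)$ of its $S_B$ records at each $w\in(\delta,p_A)$. Firm $A$ deletes a fraction $\rho/f_A(w)$ of its $S_A$ records at each $w\in(\delta-p_B,\delta)$. At the baseline prices, each affected consumer switches to the other firm's uniform offer, and her utility is unchanged.

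Consider the demand that deletion adds at each price, holding the rival's price fixed. For firm $A$, the addition at price $p_A+y$, with $y\geq0$, is
\[
\beta(p_B-y)^+\leq\beta p_B(1-y/p_A)^+.
\]
At price $p_A-y$, firm $A$ sells to the entire mass $\beta p_B$ deleted by $B$. Of this, a mass $\beta\min\{y,p_B\}$ would have bought at that price anyway. Firm $A$ also sells to a mass $\rho\min\{y,p_B\}$ of the consumers whose records it deleted itself. By (\ref{eq:balance}), the addition is
\[
\beta p_B+(\rho-\beta)\min\{y,p_B\}\leq\beta p_B(1+y/p_A).
\]
For firm $B$, the addition is $\rho(p_B-y)^+$ at price $p_B+y$, and at most $\rho p_B+\beta y\leq\rho(p_B+y)$ at price $p_B-y$.

For both firms, then, the added revenue is maximized at the baseline price. So is the original revenue, and therefore $(p_A,p_B)$ remains an equilibrium. The changes in profit are
\begin{align}
\Delta\pi_A&=\beta p_Bp_A-\rho\int_{\delta-p_B}^{\delta}(p_B+w)\,dw
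=p_B\bigl[\beta p_A-\rho(p_A-p_B/2)\bigr],\label{eq:gainA}\\
\Delta\pi_B&=\rho p_B^2-\beta\int_{\delta}^{p_A}(p_A-w)\,dw
=p_B^2(\rho-\beta/2).\label{eq:gainB}
\end{align}
Taking $\beta=\rho=\varepsilon$ completes the proof.
\end{proof}

Suppose now that consumers are uniform on each segment. In the firm-optimal sharing mechanism of \citet{GT22}, uniform prices are unchanged, $B$ shares its $S_B$ records with $w\in(p_A/2,p_A]$, and $A$ shares its $S_A$ records with $w\in[-p_B,-p_B/2)$. Their condition for neither firm to lose is that $q_A$ and $q_B$ be within a factor of $3$ of each other. Throughout this range, both firms prefer deletion.

\begin{proposition}\label{prop:three}
Suppose that consumers are uniform on each segment and that $0<q_B\leq q_A\leq3q_B$. For every $q_\emptyset$ and $q_{AB}$, there is a Pareto-improving deletion mechanism under which each firm earns strictly more than under the firm-optimal sharing mechanism.
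\end{proposition}

\begin{proof}
Let $a=q_A/q_B\in[1,3]$ and $c=q_\emptyset/q_B$. The baseline prices, computed in the appendix of \citet{GT22}, are
\[
p_A=t\,\frac{2a+(3a+2)c+3c^2}{4a+4(a+1)c+3c^2}
\qquad\text{and}\qquad
p_B=t\,\frac{2a+(2a+3)c+3c^2}{4a+4(a+1)c+3c^2}.
\]
Both are at most $t$, and $\kappa=p_A/p_B$ is at least $1$. The inequality $\kappa\leq9/8$ is equivalent to $3c^2+(11-6a)c+2a\geq0$. This holds for all $c\geq0$ at $a=1$ and at $a=3$, and hence for all $a$ in between.

Let $s=(7+3a)/10$, and use the mechanism from the previous proof with $\beta=q_B/(2t)$ and $\rho=s\beta$. It is feasible because $s\leq a$, and (\ref{eq:balance}) holds because $1\leq s\leq8/5<1+1/\kappa$. Measure profits in units of $\beta p_B^2$. By (\ref{eq:gainA}) and (\ref{eq:gainB}), deletion gives $A$ a gain of $\kappa-s(\kappa-1/2)$ and gives $B$ a gain of $s-1/2$.

Under sharing, $B$'s records bring $A$ the amount $\beta\int_{p_A/2}^{p_A}w\,dw=3\beta p_A^2/8$, and cost $B$ the amount $\beta\int_{p_A/2}^{p_A}(p_A-w)\,dw=\beta p_A^2/8$. Adding the corresponding terms for $A$'s records, the gains of $A$ and $B$ in our units are $(3\kappa^2-a)/8$ and $(3a-\kappa^2)/8$. Both are nonnegative.

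Firm $A$'s advantage from deletion is decreasing in $\kappa$, and firm $B$'s is increasing. Evaluating at $\kappa=9/8$ and $\kappa=1$, respectively,
\begin{align*}
\kappa-s\Bigl(\kappa-\frac12\Bigr)-\frac{3\kappa^2-a}{8}&\geq\frac{109-32a}{512}>0,\\
s-\frac12-\frac{3a-\kappa^2}{8}&\geq\frac{13-3a}{40}>0.\qedhere
\end{align*}
\end{proof}

\end{document}
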